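# How many particles does tilting take?

Claude

*Autonomous unpublished manuscript*

## Reward hacking at every particle budget in flow and diffusion models

**Abstract.** Reward guidance commonly replaces the Doob $h$-function by an average over $k$ posterior samples. For $k=1$, a Gaussian target and a quadratic reward, Dandapanthula and Boffi showed that the guided covariance then shrinks exponentially in the reward scale $\lambda$, although the reward tilt has covariance of order $1/\lambda$. We prove that **this collapse occurs for every finite $k$**. For isotropic Gaussian targets and quadratic rewards, we find the sharp contraction constant for all $k$, $\lambda$ and dimensions $d$. Its exponent has order $\lambda k^{-2/d}$ for large $\lambda$. The same rate bounds the covariance for every Gaussian target and every smooth, strongly concave reward. Exponential collapse also persists for a class of non-Gaussian targets that includes Gaussian mixtures. Finally, for Gaussian targets and quadratic rewards in high dimension, we prove a **sharp particle threshold**: the total variation error drops from one to zero when $\log k$ crosses the KL divergence of the tilt from the target. The main tool is a finite-particle version of Prékopa's theorem.

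## 1 Introduction

A trained flow or diffusion model samples a distribution $\rho_1$. Given a reward $r$ and a scale $\lambda>0$, reward guidance changes the sampling dynamics with the aim of producing the tilt $\tilde\rho_1\propto\rho_1e^{\lambda r}$. The exact correction involves a conditional expectation, which several recent methods estimate from $k$ particles at each step [11, 15]. The cost of a step grows with $k$.

Dandapanthula and Boffi [6] identified this estimate as a cause of *reward hacking*. Take $\rho_1=\mathcal N(\mu,\Sigma)$ and $r(x)=-\|x-a\|^2$. Their Theorem 2 shows that one particle gives covariance $\Sigma e^{-2\lambda\Sigma}$ in place of the correct $\Sigma(I+2\lambda\Sigma)^{-1}$. Their Theorem 3 shows that $k$ particles move the output by $O(\sqrt{\log k})$ in $W_\infty$, with a constant depending on $\lambda$ and $\Sigma$. That bound does not decide whether the exponential collapse survives even at $k=2$, and it does not locate the budget at which the tilt is reached. They also leave non-quadratic rewards and non-Gaussian targets open. We therefore ask:

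<p align="center"><i>How much reward hacking remains with k particles, and how many particles remove it?</i></p>

For $k\ge2$ the guided flow is nonlinear, so we study its Jacobian. Our **main contributions** are:

1. We find the sharp contraction constant for every $k$ when the target is an isotropic Gaussian and the reward is quadratic (Theorem 1).
2. We prove collapse at the optimal rate $\lambda k^{-2/d}$ for all Gaussian targets and all smooth, strongly concave rewards (Theorem 3).
3. We prove exponential collapse at every fixed $k$ for a class of multimodal targets (Theorem 4).
4. We show that, in the Gaussian setting of [6], the necessary and sufficient budget is $\exp(\mathrm{KL}(\tilde\rho_1\|\rho_1)+o(d))$ (Theorem 5).

## 2 Background on reward guidance

### 2.1 Stochastic interpolants

Let $\gamma=\mathcal N(0,I)$ on $\mathbb R^d$. For independent $I_0\sim\gamma$ and $I_1\sim\rho_1$, put $I_t=(1-t)I_0+tI_1$. Write $\rho_t$ for its density and $p_{1|t}(\cdot\mid x)$ for the law of $I_1$ given $I_t=x$. The velocity
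$$b_t(x)=\mathbb E[\dot I_t\mid I_t=x]=\frac xt+\frac{1-t}{t}\nabla\log\rho_t(x)$$
transports $\gamma$ to $\rho_1$ [1, 14].

### 2.2 Reward guidance and plug-in estimation

We use the memoryless noise schedule [9] throughout. Let $h_t(x)=\mathbb E[e^{\lambda r(I_1)}\mid I_t=x]$. Adding $\frac{1-t}{t}\nabla\log h_t$ to $b_t$ gives the *exact flow*, whose marginals are $\tilde\rho_t\propto\rho_th_t$. The *plug-in flow* of [6] is
$$\dot x_t=b_t(x_t)+\frac{1-t}{t}u_t^{(k)}(x_t),\qquad u_t^{(k)}(x)=\nabla_x\,\mathbb E\log\frac1k\sum_{i=1}^ke^{\lambda r(X_i)},\tag{1}$$
where the $X_i$ are independent draws from $p_{1|t}(\cdot\mid x)$. In [6] the gradient is taken inside the expectation, through a differentiable sampler. The definitions agree whenever the two operations commute, as they do for Gaussian targets.

Let $T_k$ be the map $x_0\mapsto x_1$ defined by (1), and let $\tilde\rho_1^{(k)}$ be the image of $\gamma$ under $T_k$. The Gaussian Poincaré inequality gives
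$$\operatorname{Cov}(\tilde\rho_1^{(k)})\preceq\operatorname{Lip}(T_k)^2\,I .$$
All rewards below are $C^2$ and satisfy
$$\alpha I\preceq-\nabla^2r\preceq\beta I,\qquad 0<\alpha\le\beta<\infty.\tag{2}$$
The *quadratic reward* $r(x)=-\|x-a\|^2$ has $\alpha=\beta=2$.

## 3 Related work

**Theory of guidance.** The closest work is [6], described above. Huang et al. [12] found exponential contraction for a deterministic guidance scheme on Gaussian targets. Potaptchik et al. [15] prove convergence of plug-in steering as $k\to\infty$ under boundedness assumptions on the reward. Takakura et al. [18] exhibit bias in a related score-function estimator and propose a different guidance rule. We know of no earlier collapse theorem for $1<k<\infty$.

**Importance sampling.** The expectation in (1) is the importance-weighted bound of Burda et al. [4], whose gradient estimators are studied in [7]. Chatterjee and Diaconis [5] showed that importance sampling needs about $e^{\mathrm{KL}}$ samples, a transition related to that of the random energy model [8]. We use their truncation argument for the sufficiency half of Theorem 5. Their lower bound does not give the other half, since guidance uses only a gradient and integrates it over time. For example, with a Gaussian target and a linear reward, one particle is exact however large the divergence is.

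**Convexity and contraction.** We rely on the theorems of Prékopa [16] and Brascamp and Lieb [3], and on the Gumbel-max identity (see [10]). The excess function in Appendix B is the one used for conditional value-at-risk [17]. The proof of Theorem 1 uses Blackwell's comparison of experiments [2]. Bounding a transport map by integrating Hessian bounds along a flow follows Kim and Milman [13].

## 4 Theoretical results

### 4.1 Reward hacking with $k$ particles

#### 4.1.1 The sharp contraction constant

For independent $\xi_1,\dots,\xi_k\sim\gamma$ and a variance $\sigma>0$, define
$$\sigma^{(k)}=\sigma\exp\Big(\frac2d\,\mathbb E\log\frac1k\sum_{i=1}^ke^{-\lambda\sigma\|\xi_i\|^2}\Big),\qquad\kappa_{k,d}=\frac1d\,\mathbb E\min_{i\le k}\|\xi_i\|^2 .$$

**Theorem 1 (Sharp contraction for every $k$).** *Let $\rho_1=\mathcal N(\mu,\sigma I)$ and $r(x)=-\|x-a\|^2$. For all $k,d\ge1$:*

*(i) For every $\lambda>0$, $\operatorname{Lip}(T_k)^2\le\sigma^{(k)}\le\sigma e^{-2\lambda\sigma\kappa_{k,d}}$. The first inequality is an equality when $\mu=a$.*

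*(ii) We have $e^{-1}k^{-2/d}\le\kappa_{k,d}\le24k^{-2/d}$, and $\sigma^{(k)}\sim\sigma k^{-2/d}e^{-2\lambda\sigma\kappa_{k,d}}$ as $\lambda\to\infty$.*

*(iii) If $\mu=a$, then $(T_k(x)-a)/\sqrt{\sigma^{(k)}}\to x$ in $L^2(\gamma)$ as $\lambda\to\infty$. In particular, the rescaled output is asymptotically Gaussian and $\operatorname{Cov}(\tilde\rho_1^{(k)})/\sigma^{(k)}\to I$.*

The proof is in Appendix C.1. It shows that the guidance contracts least when the posterior is centered at $a$, and integrates that rate exactly.

The value $\sigma^{(1)}=\sigma e^{-2\lambda\sigma}$ is the variance found in [6]. As $k\to\infty$, $\sigma^{(k)}$ tends to the tilted variance $\sigma/(1+2\lambda\sigma)$, and by Jensen's inequality it is always strictly smaller. In the plane, $\kappa_{k,2}=1/k$ and $\sigma^{(k)}\sim(\sigma/k)e^{-2\lambda\sigma/k}$. In dimension $d$, even $2^d$ particles change the large-$\lambda$ exponent by only a bounded factor.

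#### 4.1.2 General rewards

Put $f=-\lambda r$ and $A=\lambda\alpha$. For independent $X_i\sim\mathcal N(m,S)$ with $S\succ0$, define
$$V_k(m,S)=\mathbb E\log\frac1k\sum_{i=1}^ke^{-f(X_i)},\qquad H_k=-\nabla_m^2V_k.\tag{3}$$
Concavity of $V_k$ in $m$ is immediate for $k=1$, and it is Prékopa's theorem for $k=\infty$. For intermediate $k$, the function inside the expectation is typically multimodal under a common translation of the particles. Its expectation is nevertheless strongly concave.

**Proposition 2 (Finite-particle Prékopa inequality).** *Assume (2), and let $s_-$ be the least eigenvalue of $S$. For all $k\ge1$ and all $m$,*
$$H_k\succeq(A^{-1}I+S)^{-1}\qquad\text{and}\qquad H_k\succeq\tfrac15Ak^{-2/d}\,s_-S^{-1}.$$

For the quadratic reward, the first lower bound is the curvature of exact guidance. Thus the plug-in flow contracts at least as fast as the exact flow at every time and position. Integrating the two bounds gives the following result.

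**Theorem 3 (Collapse for strongly concave rewards).** *Let $\rho_1=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has extreme eigenvalues $0<\sigma_-\le\sigma_+$, and assume (2). For all $k$, $d$ and $\lambda$,*
$$\|\operatorname{Cov}(\tilde\rho_1^{(k)})\|\le\operatorname{Lip}(T_k)^2\le\sigma_+\min\Big\{\frac1{1+\lambda\alpha\sigma_+},\ \exp\Big(-\frac{\lambda\alpha\sigma_-}{5k^{2/d}}\Big)\Big\}.$$

Both results are proved in Appendix C.2. By Theorem 1, the exponent is optimal up to an absolute constant for every pair $(k,d)$. For comparison, the Cramér–Rao inequality gives $\operatorname{Cov}(\tilde\rho_1)\succeq(\sigma_-^{-1}+\lambda\beta)^{-1}I$.

#### 4.1.3 Non-Gaussian targets

Now consider targets of the form
$$\rho_1(x)\propto e^{\phi(x)}\mathcal N(x\mid\mu,\Sigma),\qquad\phi\in C^2,\quad\|\nabla\phi\|\le L,\quad\|\nabla^2\phi\|\le L.\tag{4}$$
The constant $L$ need not be small. The class contains every compactly supported law convolved with $\mathcal N(0,\Sigma)$, and hence every finite Gaussian mixture with common covariance $\Sigma$.

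**Theorem 4 (Collapse for non-Gaussian targets).** *Assume (2), and (4) with $\Sigma=\sigma I$. For every $k\ge1$ there are $c,C>0$, depending on $\rho_1$, $r$ and $k$, such that for all $\lambda\ge1$,*
$$\operatorname{tr}\operatorname{Cov}(\tilde\rho_1^{(k)})\le Ce^{-c\lambda},\qquad\text{whereas}\qquad\operatorname{Cov}(\tilde\rho_1)\succeq(\sigma^{-1}+L+\lambda\beta)^{-1}I.$$

The proof, in Appendix C.3, confines most trajectories to a fixed ball and establishes strong concavity on that ball at late times.

### 4.2 The particle threshold

We return to the Gaussian setting of [6], with general mean and covariance.

**Theorem 5 (Sharp threshold).** *Fix $\lambda,\sigma_-,\sigma_+,B,\varepsilon>0$. There are $c,C>0$, depending only on these numbers, with the following property. Let $\rho_1=\mathcal N(\mu,\Sigma)$ and $r(x)=-\|x-a\|^2$, where $\sigma_-I\preceq\Sigma\preceq\sigma_+I$ and $\|\mu-a\|^2\le Bd$. Put $K=\mathrm{KL}(\tilde\rho_1\|\rho_1)$.*

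*(i) If $\log k\le K-\varepsilon d$, then $\mathrm{TV}(\tilde\rho_1^{(k)},\tilde\rho_1)\ge1-Ce^{-cd}$.*

*(ii) If $\log k\ge K+\varepsilon d$, then $\mathrm{TV}(\tilde\rho_1^{(k)},\tilde\rho_1)\le Ce^{-cd}$.*

The threshold has order $d$. Explicitly, $K=\mathcal K(\mu-a,\Sigma)$, where
$$\mathcal K(m,S)=\tfrac12\log\det(I+2\lambda S)-\lambda\operatorname{tr}\big(S(I+2\lambda S)^{-1}\big)+2\lambda^2m^\top S(I+2\lambda S)^{-2}m.\tag{5}$$

The proof is in Appendix C.4. Below the threshold, the flow loses an exponential factor of volume at early times, and Proposition 2 prevents it from regaining that volume. To exponential order, plug-in guidance therefore needs as many particles per step as importance sampling from the unguided model needs in total [5].

## 5 Conclusion

Exponential collapse of the guided covariance occurs at every finite particle budget, and it does not require a quadratic reward or a Gaussian target. For Gaussian targets, additional particles reduce the worst-case exponent only by a factor of order $k^{2/d}$. In the high-dimensional quadratic case, the tilt is recovered at the importance sampling threshold.

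**Limitations and future work.** The results concern the continuous-time flow with exact posterior samples and the memoryless schedule. We give no formula for the terminal mean when $k\ge2$ and $\mu\ne a$. The constants in Theorem 4 are not explicit, and Theorem 5 does not determine the width of the transition. We do not know whether the exact constant $\sigma^{(k)}$ remains valid for every reward with $\alpha=2$.

## References

1. M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR*, 2025.
2. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.
3. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
4. Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
5. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
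6. S. Dandapanthula, N. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.
7. K. Daudel, F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035.
8. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
9. C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. Chen. Adjoint matching. *ICLR*, 2025.
10. T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
11. P. Holderrieth et al. GLASS flows: transition sampling for alignment of flow and diffusion models. Preprint, 2025.
12. J. Huang, J. Lin, S. Shah, K. Nair, N. Boffi. How to guide your flow: few-step alignment via flow map reward guidance. arXiv:2604.27147.
13. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
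14. Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
15. P. Potaptchik et al. Meta Flow Maps enable scalable reward alignment. arXiv:2601.14430.
16. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
17. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.
18. S. Takakura, A. Wachi, R. Higuchi, K. Miyaguchi, T. Suzuki. Steepest guidance. arXiv:2609.39091.

## Appendix A. Further background

### A.1 The plug-in flow in posterior coordinates

Assume (4); Gaussian targets have $\phi=0$. Let $P_{m,S}=e^\phi\mathcal N(m,S)/\mathcal Z(m,S)$, where $\mathcal Z$ is the normalizer. Extend (3) by drawing the $X_i$ from $P_{m,S}$. Set
$$\Sigma_t=(1-t)^2I+t^2\Sigma,\qquad m_t(x)=\mu+t\Sigma\Sigma_t^{-1}(x-t\mu),\qquad S_t=(\Sigma^{-1}+\omega_tI)^{-1},$$
where $\omega_t=t^2/(1-t)^2$. Completing the square gives $p_{1|t}(\cdot\mid x)=P_{m_t(x),S_t}$ and $\rho_t(x)\propto\mathcal Z(m_t(x),S_t)\,\mathcal N(x\mid t\mu,\Sigma_t)$. With $U=\log\mathcal Z+V_k$ and gradients taken in $m$, equation (1) becomes
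$$\dot x_t=\mu+\tfrac12\dot\Sigma_t\Sigma_t^{-1}(x_t-t\mu)+(1-t)\Sigma\Sigma_t^{-1}\nabla U(m_t(x_t),S_t).\tag{6}$$
Since $\nabla\log\mathcal Z=\mathbb E\nabla\phi$ and $\nabla^2\log\mathcal Z=\mathbb E\nabla^2\phi+\operatorname{Cov}(\nabla\phi)$, we have
$$\|\nabla\log\mathcal Z\|\le L,\qquad-LI\preceq\nabla^2\log\mathcal Z\preceq(L+L^2)I.\tag{7}$$

**Gaussian targets.** Let $w_i=e^{-f(X_i)}/\sum_je^{-f(X_j)}$. When $\phi=0$,
$$H_k=\mathbb E\Big[\sum_iw_i\nabla^2f(X_i)-\operatorname{Cov}_{i\sim w}(\nabla f(X_i))\Big]\preceq\lambda\beta I.\tag{8}$$
Define $N_t\succeq0$ by $N_t^2=-\dot S_t=\dot\omega_tS_t^2=2t(1-t)\Sigma^2\Sigma_t^{-2}$. The velocity in (6) has the symmetric Jacobian
$$J_t=\tfrac12\dot\Sigma_t\Sigma_t^{-1}-\tfrac12N_tH_k(m_t(x),S_t)N_t.\tag{9}$$
It is bounded, by (8) and Proposition 2. Hence $T_k$ is a $C^1$ diffeomorphism, and
$$\log\operatorname{Lip}(T_k)\le\int_0^1\sup_x\lambda_{\max}(J_t(x))\,dt,\qquad\log\det\nabla T_k(x_0)=\int_0^1\operatorname{tr}J_t(x_t)\,dt.\tag{10}$$

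**Isotropic covariance.** If $\Sigma=\sigma I$, write $S_t=sI$. Use the time variable $\theta=\sqrt{\sigma-s}\in[0,\sqrt\sigma]$ and the state $z=\Sigma_t^{-1/2}(x_t-t\mu)$. Then (6) reads
$$\frac{dz}{d\theta}=\nabla U(m,sI),\qquad m=\mu+\theta z,\qquad z(0)=x_0,\qquad T_k(x_0)=m(\sqrt\sigma).\tag{11}$$

### A.2 Standard tools

**Prékopa and Brascamp–Lieb.** Marginals of log-concave functions are log-concave [16]. If a probability density is proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, then $\operatorname{Var}(g)\le\mathbb E[\nabla g^\top(\nabla^2\Phi)^{-1}\nabla g]$ for square-integrable $g\in C^1$ [3, Theorem 4.1]. Suppose $\Phi$ also depends on a scalar $\epsilon$, and differentiation under the integral is valid. Taking $g=\partial_\epsilon\Phi$ gives
$$-\partial_\epsilon^2\log\int e^{-\Phi}dx=\mathbb E\,\partial_\epsilon^2\Phi-\operatorname{Var}(\partial_\epsilon\Phi)\ge\mathbb E\min_{w\in\mathbb R^d}\nabla^2_{x,\epsilon}\Phi[(w,1),(w,1)].\tag{12}$$

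**Gumbel maxima.** Let $G_i$ be independent with $\mathbb P(G_i\le u)=\exp(-e^{-u})$. Then $\max_i(u_i+G_i)$ has the law of $G_1+\log\sum_ie^{u_i}$. The maximum is attained at $i$ with probability $e^{u_i}/\sum_je^{u_j}$.

**Maximum entropy.** If $\nu$ has mean $\bar\xi$ and covariance $Q$, then $2\,\mathrm{KL}(\nu\|\gamma)\ge\|\bar\xi\|^2+\operatorname{tr}Q-d-\log\det Q$. Therefore
$$(\det Q)^{1/d}\ge\exp\big(\|\bar\xi\|^2/d-1-2\,\mathrm{KL}(\nu\|\gamma)/d\big).\tag{13}$$

**Gaussian concentration.** If $X$ is Gaussian with $\|\operatorname{Cov}X\|\le C_0$ and $\mathbb E\|X\|^2\le C_0d$, then
$$\mathbb P\big(\big|\|X\|^2-\mathbb E\|X\|^2\big|\ge\varepsilon d\big)\le2e^{-cd},\qquad c=c(C_0,\varepsilon)>0.\tag{14}$$

## Appendix B. Additional results

The two lemmas below apply in either of the following cases:

* **(a)** $\phi=0$ and $S\succ0$;
* **(b)** $S=sI$, with $sL\le1/4$ and $sL^2\le1$.

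Let $X\sim P_{m,S}$, and let $Y=G-f(X)$ with an independent Gumbel variable $G$. Put
$$\Lambda(u)=\mathbb E(G+u)_+,\qquad\text{so that}\qquad\Lambda'(u)=1-\exp(-e^u).$$
The function $\Lambda$ is log-concave by Prékopa's theorem. Direct calculation gives $\Lambda''\le\Lambda'\le e^u$, and integration gives $\Lambda'\le\Lambda\le e^u$. Also, $\Lambda(u)\ge e^u/2$ for $u\le0$, and $\Lambda(u)\le1+u$ for $u\ge0$.

For $y\in\mathbb R$, define
$$M=\mathbb E(Y-y)_+=\mathbb E\Lambda(-f(X)-y),\qquad p=\mathbb P(Y>y)=-\partial_yM,$$
$$\tau=\frac Mp,\qquad R=\frac{\Lambda}{\Lambda'}(-f(X)-y)\ge1.$$
Let $\mathbb E_y$ denote expectation given $Y>y$. Under this conditioning, $X$ has density $\Lambda'(-f-y)/p$ with respect to $P_{m,S}$. Thus $R=\mathbb E_y[Y-y\mid X]$ and $\mathbb E_yR=\tau$.

For $k\ge2$, let $Y_{(1)}\ge Y_{(2)}$ be the two largest of $k$ independent copies of $Y$. We write $\mathbb E^*$ for the average of $\mathbb E_y$ over $y\sim Y_{(2)}$. Under $\mathbb E^*$, the variable $p$ has density $k(k-1)p(1-p)^{k-2}$. Hence $\mathbb E^*p^{-1}=k$, and Jensen's inequality gives
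$$\mathbb E^*p^{\,u}\ge k^{-u}\qquad(u>0).\tag{15}$$

### B.1 Curvature from the two best particles

**Lemma 6.** *Let $k\ge2$. In case (a),*
$$H_k\succeq\mathbb E^*(A^{-1}I+S/R)^{-1}.$$
*In case (b),*
$$H_k\succeq\mathbb E^*\big[(A^{-1}+2s/R)^{-1}-3LR\big]\,I.$$

*Proof.* Fix a unit vector $v$. Subscripts $v$ and $y$ on $M$ and $F$ denote derivatives in $m$ along $v$ and in $y$. Here $F=1+M_y$ is the distribution function of $Y$. The Gumbel identity gives
$$V_k=\text{const}+\int(\mathbf 1_{y>0}-F^k)\,dy.$$
Differentiate twice, and integrate by parts using $F_{vv}=\partial_yM_{vv}$:
$$\begin{aligned}\partial_v^2V_k&=-\int\big[kF^{k-1}F_{vv}+k(k-1)F^{k-2}F_v^2\big]dy\\&=\int k(k-1)F^{k-2}\big(M_{yy}M_{vv}-M_{vy}^2\big)dy\\&=\int k(k-1)F^{k-2}F_y\,\min_{\eta\in\mathbb R}\partial^2_{(v,\eta)}M\,dy.\end{aligned}\tag{16}$$
To justify these steps, note that $Y$ has moments of all orders, locally uniformly in $m$. Derivatives in $m$ multiply the density of $P_{m,S}$ by mean-zero polynomials. By Cauchy–Schwarz, $F_v$ and $F_{vv}$ decay faster than any power of $|y|$, and $F^{k-1}M_{vv}$ vanishes at both ends.

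The density of $Y_{(2)}$ is $k(k-1)F^{k-2}F_y\,p$. It therefore suffices, for each $y$, to bound $-p^{-1}\partial^2_{(v,\eta)}M$ from below for one value of $\eta$. Take $\eta=M_v/p$. Then $\partial_{(v,\eta)}M=0$, so
$$\partial^2_{(v,\eta)}M=M\,\partial^2_{(v,\eta)}\log M.$$

Up to a constant factor, $\mathcal ZM=\int e^{-\Phi}dx$, where
$$\Phi(x,m,y)=-\log\Lambda(-f(x)-y)+\tfrac12(x-m)^\top S^{-1}(x-m)-\phi(x).$$
We have $(\log\Lambda)'=1/R$ and $-1\le(\log\Lambda)''\le0$. The second derivative of $\Phi$ in the direction $(w,v,\eta)$ is therefore at least
$$\frac AR\|w\|^2+(w-v)^\top S^{-1}(w-v)-w^\top\nabla^2\phi\,w.\tag{17}$$
The same bound with $v=0$ shows that $\nabla_x^2\Phi\succ0$ in both cases, so (12) applies.

In case (a), the minimum of (17) over $w$ is $v^\top(RA^{-1}I+S)^{-1}v$. Using $\Lambda=R\Lambda'$, we obtain
$$-\partial^2_{(v,\eta)}M\ge\mathbb E\big[\Lambda\,v^\top(RA^{-1}I+S)^{-1}v\big]=p\,\mathbb E_y\big[v^\top(A^{-1}I+S/R)^{-1}v\big].$$

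In case (b), use $\|w\|^2\le2\|w-v\|^2+2$. Then (17) is at least
$$\frac AR\|w\|^2+\frac{\|w-v\|^2}{2s}-2L\ge(R/A+2s)^{-1}-2L.$$
By (7), passing from $\log(\mathcal ZM)$ to $\log M$ costs at most a further $L$. Hence
$$-\partial^2_{(v,\eta)}M\ge p\,\mathbb E_y\big[(A^{-1}+2s/R)^{-1}-3LR\big].$$
Substituting into (16) proves both claims. ∎

### B.2 The size of the overshoot

**Lemma 7.** *In both cases, $M$ is log-concave in $y$ and $\mathbb E_yR^2\le2\tau^2$. For every $u>0$,*
$$\mathbb E_y(A^{-1}+u/R)^{-1}\ge(2/A+u/\tau)^{-1},\qquad\mathbb E_y[1-1/R]\ge\tfrac12(1-1/\tau)^2.\tag{18}$$
*Moreover, $\tau\ge e^{-1}A(\det S)^{1/d}p^{2/d}$ in case (a), and $\tau\ge\frac12e^{-5}As\,p^{4/d}$ in case (b).*

*Proof.* By (17) with $v=0$, the function $\Phi$ is convex in $(x,y)$. So $M$ is log-concave in $y$, and $M(y+u)\le M(y)e^{-u/\tau}$. Conditional Jensen gives
$$p\,\mathbb E_yR^2\le\mathbb E(Y-y)_+^2=2\int_0^\infty M(y+u)\,du\le2M\tau=2p\tau^2.$$
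The bounds (18) now follow from two applications of Cauchy–Schwarz:
$$\tau^2\le\mathbb E_y(A^{-1}+u/R)^{-1}\cdot\mathbb E_y[R^2/A+uR],\qquad(\tau-1)^2\le\mathbb E_y[1-1/R]\cdot\mathbb E_y[R(R-1)].$$

For the lower bounds on $\tau$, write $X=m+S^{1/2}\xi$. Let $\hat f$ and $\hat\phi$ be $f$ and $\phi$ as functions of $\xi$. Let $\nu$ be the law of $\xi$ given $Y>y$, with mean $\bar\xi$ and covariance $Q$. Since $\nabla^2\hat f\succeq AS$, strong convexity and the AM–GM inequality give
$$\mathbb E_y\langle\xi-\bar\xi,\nabla\hat f(\xi)\rangle\ge A\operatorname{tr}(SQ)\ge Ad\,(\det S\det Q)^{1/d}.\tag{19}$$
On the other hand, $\Lambda'\nabla\hat f=-\nabla_\xi\Lambda(-\hat f-y)$. Integration by parts gives
$$p\,\mathbb E_y\langle\xi-\bar\xi,\nabla\hat f\rangle=\mathbb E\big[\Lambda\,\big(d-\langle\xi-\bar\xi,\xi-\nabla\hat\phi\rangle\big)\big]\le M\Big(d+\tfrac14\sup\|\bar\xi-\nabla\hat\phi\|^2\Big).\tag{20}$$

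In case (a), the right side of (20) is at most $Md\,e^{\|\bar\xi\|^2/d}$. Also $d\nu/d\gamma\le1/p$, so $\mathrm{KL}(\nu\|\gamma)\le\log(1/p)$. Combine (13), (19) and (20). The factors $e^{\|\bar\xi\|^2/d}$ cancel, leaving the claimed bound.

In case (b), $\hat\phi$ is 1-Lipschitz, so the right side of (20) is at most $2Md\,e^{\|\bar\xi\|^2/d}$. We have $d\nu/d\gamma\le e^{\hat\phi}/(p\mathcal Z)$ and $\log\mathcal Z\ge\mathbb E_\gamma\hat\phi$. The variational formula for KL, together with the Gaussian bound $\log\mathbb E_\gamma e^{2(\hat\phi-\mathbb E_\gamma\hat\phi)}\le2$, then gives
$$\mathrm{KL}(\nu\|\gamma)\le\log\frac1p+\mathbb E_\nu\hat\phi-\mathbb E_\gamma\hat\phi\le\log\frac1p+\frac12\mathrm{KL}(\nu\|\gamma)+1.$$
Thus $\mathrm{KL}(\nu\|\gamma)\le2\log(1/p)+2$, and we conclude as in case (a). ∎

## Appendix C. Omitted proofs

### C.1 Proof of Theorem 1

**Step 1: the guidance is radial.** Let $S=sI$ and $\delta=\|m-a\|^2/s$. Then $f(X_i)=\lambda sZ_i$, where $Z_i$ has the noncentral law $\chi_d^2(\delta)$. This is the law of $\chi^2_{d+2\mathsf N}$ with $\mathsf N\sim\mathrm{Poisson}(\delta/2)$. Its density $\chi_{d,\delta}$ therefore satisfies
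$$\partial_\delta\chi_{d,\delta}=\tfrac12(\chi_{d+2,\delta}-\chi_{d,\delta})=-\chi_{d+2,\delta}'.$$
Differentiate the density of each particle and integrate by parts. With an independent $Z^+\sim\chi^2_{d+2}(\delta)$, we get
$$\nabla V_k=-2\lambda q_s(\delta)(m-a),\qquad q_s(\delta)=k\,\mathbb E\frac{e^{-\lambda sZ^+}}{e^{-\lambda sZ^+}+\sum_{i=2}^ke^{-\lambda sZ_i}}.$$
The Poisson representation shows that $q_s$ is smooth on $[0,\infty)$. Hence
$$H_k=2\lambda q_s(\delta)I+4\lambda s^{-1}q_s'(\delta)(m-a)(m-a)^\top.\tag{21}$$

**Step 2: $q_s$ is nondecreasing.** Fix $0<\delta<\delta'$. Choose a uniform index $i_*\in\{1,\dots,k\}$. Give $Z_{i_*}$ the law $\chi^2_{d+2}(\delta)$ and the other $Z_i$ the law $\chi_d^2(\delta)$, independently. Observe $Y_i=G_i-\lambda sZ_i$. By the Gumbel identity,
$$q_s(\delta)/k=\mathbb P(\arg\max_iY_i=i_*).$$

We claim that the likelihood ratio $\ell(y)$ of the special observation to an ordinary one is nonincreasing. First,
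$$\ell_0(z):=\frac{\chi_{d+2,\delta}(z)}{\chi_{d,\delta}(z)}=\frac2\delta\,\mathbb E[\mathsf N\mid Z=z].$$
This increases in $z$, because $\mathbb P(\mathsf N=j\mid Z=z)\propto(\delta z/4)^j/(j!\,\Gamma(d/2+j))$. Next, $\ell(y)=\mathbb E[\ell_0(Z)\mid Y=y]$ for an ordinary observation. The conditional density of $Z$ is proportional to
$$\chi_{d,\delta}(z)\,e^{-\lambda sz}\exp(-e^{-y}e^{-\lambda sz}).$$
This family decreases in likelihood ratio order as $y$ increases, which proves the claim.

The posterior probability that $i_*=i$ is proportional to $\ell(Y_i)$. So among all randomized rules that select an index from the observations, selecting the largest $Y_i$ is *least* likely to find $i_*$.

One such rule first subtracts independent copies of $\lambda s\chi^2_{2\mathsf N'}$ from the observations, where $\mathsf N'\sim\mathrm{Poisson}((\delta'-\delta)/2)$ and $\chi^2_0=0$, and then selects the largest. The modified observations follow the model with parameter $\delta'$. This rule thus finds $i_*$ with probability $q_s(\delta')/k$, and so $q_s(\delta')\ge q_s(\delta)$. Continuity covers $\delta=0$.

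**Step 3: part (i).** Let $\mathcal L(s)=V_k(a,sI)$, so that $\mathcal L(0)=0$. Since $\chi_{d+2,0}(z)=z\chi_{d,0}(z)/d$,
$$q_s(0)=\frac1d\,\mathbb E\sum_iw_i\|\xi_i\|^2=-\frac{\mathcal L'(s)}{\lambda d}\ge\kappa_{k,d}.\tag{22}$$
By (21) and Step 2, $H_k\succeq2\lambda q_s(0)I$, with equality at $m=a$. Equations (9) and (10) give
$$\log\operatorname{Lip}(T_k)^2\le\log\sigma-2\lambda\int_0^\sigma q_s(0)\,ds=\log\sigma+\frac2d\mathcal L(\sigma)=\log\sigma^{(k)}.$$
If $\mu=a$, the trajectory from $x_0=0$ has $m=a$ at all times. Then $\nabla T_k(0)=\sqrt{\sigma^{(k)}}\,I$, so equality holds. The second inequality in (i) follows from (22).

**Step 4: part (ii).** The quantity $\log\sum_i\exp(-\lambda\sigma(\|\xi_i\|^2-\min_j\|\xi_j\|^2))$ lies in $[0,\log k]$ and tends to zero almost surely as $\lambda\to\infty$. This gives the asymptotic formula.

The law of the shortest $\xi_i$ has density at most $k$ with respect to $\gamma$. Inequality (13) and AM–GM give $\kappa_{k,d}\ge e^{-1}k^{-2/d}$.

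For the upper bound, let $F_d$ be the distribution function of $\chi_d^2$. Rescaling gives $F_d(u^2z)\ge u^dF_d(z)$ for $0<u\le1$, and Markov's inequality gives $F_d(2d)\ge1/2$. Hence $F_d^{-1}(p)\le2d(2p)^{2/d}$ for $p\le1/2$. The minimum $\mathsf p$ of $k$ uniform variables has $\mathbb E\mathsf p^2\le2/k^2$, and its density on $[1/2,1]$ is at most $k2^{1-k}\le8/k^2$. Therefore
$$\kappa_{k,d}=\frac1d\,\mathbb EF_d^{-1}(\mathsf p)\le2(8/k^2)^{1/d}+8/k^2\le24k^{-2/d}.$$

**Step 5: part (iii).** Let $\mu=a$, and let $\delta_s$ be the value of $\delta$ along the trajectory. By (11),
$$z=x_0\exp\Big(-\lambda\int_s^\sigma q_u(\delta_u)\,du\Big),\qquad\text{so}\qquad\delta_s\le\frac{\sigma-s}{s}\,\|x_0\|^2e^{-2\lambda\kappa_{k,d}(\sigma-s)}.$$
In particular, $T_k(x_0)-a=\sqrt{\sigma^{(k)}}\,e^{-E}x_0$, where $E=\lambda\int_0^\sigma(q_s(\delta_s)-q_s(0))\,ds\ge0$.

All $k$ Poisson variables vanish with probability at least $1-k\delta/2$. Hence $q_s(\delta)-q_s(0)\le k\min(1,k\delta/2)\le k^2\delta^{3/4}$. For fixed $x_0$, this gives
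$$E\le\lambda k^2\|x_0\|^{3/2}\int_0^\sigma\Big(\frac{\sigma-s}{s}\Big)^{3/4}e^{-3\lambda\kappa_{k,d}(\sigma-s)/2}\,ds=O(\lambda^{-3/4}).$$
Dominated convergence gives the limit in $L^2(\gamma)$. ∎

### C.2 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* For $k=1$, we have $H_1=\mathbb E\nabla^2f\succeq AI$, which implies both bounds. For $k\ge2$, the first bound follows from Lemma 6 and $R\ge1$.

The lower bound in Lemma 6 is diagonal in an eigenbasis of $S$. For an eigenvalue $s$, Lemma 7 gives
$$\mathbb E_y(A^{-1}+s/R)^{-1}\ge\frac{A}{2+e\,(s/s_-)\,p^{-2/d}}\ge\frac{As_-}{5s}\,p^{2/d}.$$
Average over $y$ and apply (15). ∎

*Proof of Theorem 3.* Along an eigenvector of $\Sigma$ with eigenvalue $\sigma$, the matrix $\frac12\dot\Sigma_t\Sigma_t^{-1}$ has eigenvalue $\frac{t\sigma-(1-t)}{(1-t)^2+t^2\sigma}$. This increases in $\sigma$, so
$$\int_0^1\lambda_{\max}\big(\tfrac12\dot\Sigma_t\Sigma_t^{-1}\big)\,dt=\tfrac12\log\sigma_+.\tag{23}$$

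Put $\hat\Sigma=\Sigma(I+A\Sigma)^{-1}$ and $\hat\Sigma_t=(1-t)^2I+t^2\hat\Sigma$. Then $\Sigma_t(I+AS_t)=(I+A\Sigma)\hat\Sigma_t$. The first bound of Proposition 2 and (9) give
$$J_t\preceq\frac12\frac d{dt}\log\big(\Sigma_t(I+AS_t)\big)=\frac12\frac d{dt}\log\hat\Sigma_t.$$
Apply (10), and (23) with $\hat\Sigma$ in place of $\Sigma$. This yields $\operatorname{Lip}(T_k)^2\le\sigma_+/(1+A\sigma_+)$.

The least eigenvalue $s_-(t)$ of $S_t$ decreases from $\sigma_-$ to $0$ and satisfies $-\dot s_-=\dot\omega_ts_-^2$. The second bound of Proposition 2 gives
$$N_tH_kN_t\succeq\tfrac15Ak^{-2/d}\dot\omega_ts_-S_t\succeq\tfrac15Ak^{-2/d}(-\dot s_-)I.$$
Now (9), (10) and (23) give the exponential bound. ∎

### C.3 Proof of Theorem 4

The Fisher information matrix of $\tilde\rho_1$ is $\mathbb E[-\nabla^2\log\tilde\rho_1]\preceq(\sigma^{-1}+L+\lambda\beta)I$. The bound for the tilt is then the Cramér–Rao inequality.

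Below, constants may depend on $\rho_1$, $r$ and $k$. They do not depend on $\lambda\ge1$, on $m$, or on $s\in(0,\sigma]$. Put $g=-\nabla r(m)$. By (2), $1+\|g\|$ is comparable to $1+\|m\|$.

**Step 1: drift estimates.** Write $X_i=m+\sqrt s\,\xi_i$. The density of $\xi_i$ with respect to $\gamma$ lies between $ce^{-L\sqrt\sigma\|\xi\|}$ and $Ce^{L\sqrt\sigma\|\xi\|}$. In particular, its moments are uniformly bounded.

Let $\mathcal E=\log\frac1k\sum_ie^{-f(X_i)}$. Differentiating with $\xi_i$ fixed, or with $X_i$ fixed, gives two formulas:
$$\nabla V_k=-\mathbb E\sum_iw_i\nabla f(X_i)+\operatorname{Cov}\Big(\sum_i\nabla\phi(X_i),\mathcal E\Big)=s^{-1/2}\operatorname{Cov}\Big(\sum_i\xi_i,\mathcal E\Big).\tag{24}$$
Since $|\mathcal E+f(m)|\le\max_i|f(X_i)-f(m)|$, the first formula and (2) give
$$\|\nabla V_k+\lambda g\|\le C\lambda\sqrt s\,(1+\|g\|).\tag{25}$$
We claim that
$$\|\nabla U\|\le C\lambda(1+\|m\|),\qquad\langle g,\nabla U\rangle\le-c\lambda\|g\|^2+C\lambda.\tag{26}$$
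Equations (7) and (25) prove the first bound. They also prove the second when $s\le s_1$, for a small constant $s_1>0$.

Suppose $s\ge s_1$ and $g\ne0$, and set $\zeta_i=\langle g,\xi_i\rangle/\|g\|$. By Taylor's theorem, $\mathcal E$ differs from $-f(m)-\lambda\sqrt s\|g\|\min_i\zeta_i$ by at most $\log k+C\lambda\max_i\|\xi_i\|^2$. The second formula in (24) gives
$$\langle g,\nabla V_k\rangle\le-\lambda k\|g\|^2\operatorname{Cov}\big(\zeta_1,\min_i\zeta_i\big)+C\lambda\|g\|.$$
With an independent copy $\zeta_1'$ of $\zeta_1$, this covariance equals
$$\tfrac12\mathbb E\big[(\zeta_1-\zeta_1')\big(\min(\zeta_1,\zeta_2,\dots,\zeta_k)-\min(\zeta_1',\zeta_2,\dots,\zeta_k)\big)\big].$$
The integrand is nonnegative. It is at least one when $\zeta_1'\le0$ and all $\zeta_i\ge1$. This event has probability at least $c$, by the lower density bound. This proves (26).

The velocity is locally Lipschitz for $t<1$, and (26) gives uniform linear growth. So the flow is well defined up to $t=1$.

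**Step 2: confinement.** By (11), $dm/d\theta=(m-\mu)/\theta+\theta\nabla U$. Choose a large constant $C_0$ and put $\theta_0=C_0/\sqrt\lambda$. For $\theta\ge\theta_0$ we have $1/\theta\le\lambda\theta/C_0^2$, so (26) gives
$$\frac d{d\theta}(-r(m))\le\frac{C(1+\|g\|^2)}\theta+\lambda\theta(C-c\|g\|^2)\le\lambda\theta\Big(C'-\frac c2\|g\|^2\Big).$$
Thus $-r(m)$ decreases outside a fixed ball.

For $\theta\le\theta_0$, we have $\|dz/d\theta\|\le C\lambda(1+\theta\|z\|)$. Grönwall's inequality gives $\|z\|\le C(\|x_0\|+\sqrt\lambda)$ on this interval. Combining the two intervals with the quadratic growth of $-r$, we obtain
$$\sup_\theta\|m(\theta)\|\le C(1+\|x_0\|/\sqrt\lambda).\tag{27}$$
In particular, if $\|x_0\|\le\sqrt\lambda$, then $m$ stays in a fixed ball $\mathcal B$.

**Step 3: curvature at late times.** Let $m\in\mathcal B$, and let $s$ be small enough for case (b). If $k\ge2$, Lemma 7 and (15) give
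$$\mathbb E^*(A^{-1}+2s/R)^{-1}\ge cA\,\mathbb E^*p^{4/d}\ge c'\lambda.$$
Given $Y_{(2)}=y$, the variable $Y_{(1)}$ has the law of $Y$ conditioned on $Y>y$. Hence
$$\mathbb E^*R=\mathbb E[Y_{(1)}-Y_{(2)}]\le2\,\mathbb E\max_i|Y_i+f(m)|\le C(1+\lambda\sqrt s).$$
Lemma 6 now yields $H_k\succeq(c\lambda-C-C\lambda\sqrt s)I$.

If $k=1$, differentiate directly along a unit vector $v$:
$$v^\top H_1v=\mathbb Ef_{vv}+2\operatorname{Cov}(f_v,\phi_v)+\operatorname{Cov}\big(f,\ \phi_{vv}+(\phi_v-\mathbb E\phi_v)^2\big)\ge A-C\lambda\sqrt s.$$
In either case, (7) shows that there is a constant $s_2\in(0,\sigma/2)$ such that $-\nabla^2U\succeq c\lambda I$ on $\mathcal B$, for all $s\le s_2$ and all large $\lambda$.

**Step 4: contraction.** Let $z$ and $\bar z$ solve (11) from $x_0$ and $0$, where $\|x_0\|\le\sqrt\lambda$. By (27), $\|z-\bar z\|\le C$ when $s=s_2$. From then on, Step 3 and the convexity of $\mathcal B$ give
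$$\frac d{d\theta}\|z-\bar z\|^2\le-2c\lambda\theta\|z-\bar z\|^2.$$
Hence $\|T_k(x_0)-T_k(0)\|^2\le Ce^{-cs_2\lambda}$.

By (27) and the Gaussian tail bound, seeds with $\|x_0\|>\sqrt\lambda$ contribute at most $Ce^{-\lambda/4}$ to $\mathbb E\|T_k(x_0)-T_k(0)\|^2$. This proves the theorem for large $\lambda$. Inequality (27) covers bounded $\lambda$ after enlarging $C$. ∎

### C.4 Proof of Theorem 5

The substitution $x_t\mapsto x_t-ta$ reduces to $a=0$. Then $f=\lambda\|x\|^2$ and $A=2\lambda$. Constants depend only on the parameters in the theorem, and we may assume that $d$ is large.

For $X\sim\mathcal N(m,S)$, put $h=\mathbb Ee^{-f(X)}\le1$ and $V_\infty=\log h$. A Gaussian integral gives $H_\infty=(A^{-1}I+S)^{-1}$. Proposition 2 and (8) give
$$H_\infty\preceq H_k\preceq2\lambda I.\tag{28}$$
The exact flow is (6) with $U=V_\infty$. Its terminal map $T_\infty$ is affine and sends $\gamma$ to $\tilde\rho_1$.

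**Lemma 8 (Excess curvature).** *Suppose that the eigenvalues of $S$ lie in a fixed compact subset of $(0,\infty)$, that $\|m\|\le C\sqrt d$, and that $\log k\le\mathcal K(m,S)-\varepsilon d/2$. Then $H_k\succeq H_\infty+cI$ for large $d$.*

*Proof.* For $k=1$ this follows from $H_1=AI$, so let $k\ge2$. Write $\tilde{\mathbb E}$ for expectation under the Gaussian law $e^{-f}\mathcal N(m,S)/h$. Then $\mathcal K(m,S)=-\tilde{\mathbb E}f-\log h$. Put
$$y_*=-\tilde{\mathbb E}f-\varepsilon d/2\in[-Cd,0).$$
Since $\Lambda'(u)\le e^u$, we have $\mathbb P(Y>y_*)\le he^{-y_*}\le1/k$. Markov's inequality, applied to the number of particles above $y_*$, gives $\mathbb P(Y_{(2)}\le y_*)\ge1/2$.

By Lemma 7, $\psi(y)=y+\log M(y)$ is concave. It satisfies
$$\psi'=1-1/\tau,\qquad e^{\psi(y)}=h\,\tilde{\mathbb E}[\Lambda(u)e^{-u}],\quad\text{where }u=-f(X)-y.$$
At $y=0$ we have $u\le0$, so $e^{\psi(0)}\ge h/2$. At $y=y_*$, (14) shows that $u\ge\varepsilon d/4$ outside an event of tilted probability $2e^{-cd}$. Since $\Lambda(u)e^{-u}\le\min\{1,(1+u_+)e^{-u}\}$, it follows that $e^{\psi(y_*)}\le Che^{-cd}$. Concavity now gives, for every $y\le y_*$,
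$$1-\frac1{\tau(y)}\ge\frac{\psi(0)-\psi(y_*)}{|y_*|}\ge c.$$
By (18), $\mathbb E^*[1-1/R]\ge c'$. Finally, for each eigenvalue $s$ of $S$,
$$(A^{-1}+s/R)^{-1}-(A^{-1}+s)^{-1}\ge\frac{s\,(1-1/R)}{(A^{-1}+s)^2}.$$
Lemma 6 completes the proof. ∎

**Proof of (i).** By symmetry, $\nabla V_k(0,S)=0$. So (28) gives $\|\nabla V_k\|\le2\lambda\|m\|$. By (6) and Grönwall's inequality, $\|x_t\|\le C\sqrt d$ for all $t$ whenever $\|x_0\|\le2\sqrt d$.

For these trajectories and $t\le1/2$, we have $\|m_t(x_t)-\mu\|\le Ct\sqrt d$ and $\|S_t-\Sigma\|\le Ct$. Formula (5) then gives
$$\mathcal K(m_t(x_t),S_t)\ge K-Ctd.$$
Lemma 8 therefore applies on an interval $[0,t_0]$ of constant length. Use it there, and use (28) on $[t_0,1]$. By (9) and (10),
$$\log\frac{\det\nabla T_k(x_0)}{\det\nabla T_\infty}=-\frac12\int_0^1\operatorname{tr}\big(N_t(H_k-H_\infty)N_t\big)\,dt\le-\frac c2\operatorname{tr}(\Sigma-S_{t_0})\le-c_1d.$$

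Choose $\varrho\in(1,2)$ with $\varrho e^{-c_1}<1$, and let $\mathcal B$ be the centered ball of radius $\varrho\sqrt d$. By (14),
$$\tilde\rho_1^{(k)}(T_k\mathcal B)=\gamma(\mathcal B)\ge1-2e^{-cd}.$$
The volume of $T_\infty^{-1}T_k\mathcal B$ is at most that of a ball of radius $\varrho e^{-c_1}\sqrt d$. Centered balls maximize $\gamma$ among sets of a given volume, so
$$\tilde\rho_1(T_k\mathcal B)=\gamma(T_\infty^{-1}T_k\mathcal B)\le2e^{-cd}.$$
This proves (i).

**Proof of (ii).** Let $D=V_\infty-V_k$. Jensen's inequality gives $D\ge0$, and (28) gives $0\preceq\nabla^2D\preceq2\lambda I$. Evaluating $D$ at $m-\nabla D/(2\lambda)$ shows that
$$\|\nabla D\|^2\le4\lambda D.$$
The plug-in velocity minus the exact velocity is
$$\Delta_t(x)=-(1-t)\Sigma\Sigma_t^{-1}\nabla D(m_t(x),S_t).$$
By (9) and (28), $\operatorname{div}\Delta_t\le0$.

Take $\varphi\in C_c^1$ with $|\varphi|\le1$. Let $\varphi_t$ be its composition with the plug-in flow from time $t$ to time $1$. Then
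$$\frac d{dt}\int\varphi_t\,\tilde\rho_t=\int\varphi_t\operatorname{div}(\tilde\rho_t\Delta_t).$$
Since the divergence has one sign, $\mathbb E_{\tilde\rho_t}|\operatorname{div}\Delta_t|=\mathbb E_{\tilde\rho_t}\langle\Delta_t,\nabla\log\tilde\rho_t\rangle$. The law $\tilde\rho_t$ is Gaussian with covariance $(1-t)^2I+t^2\Sigma(I+2\lambda\Sigma)^{-1}$, so its Fisher information is at most $Cd$. Taking the supremum over $\varphi$ gives
$$\mathrm{TV}(\tilde\rho_1^{(k)},\tilde\rho_1)\le\int_0^1\mathbb E_{\tilde\rho_t}|\langle\Delta_t,\nabla\log\tilde\rho_t\rangle|\,dt\le C\sqrt d\,\sup_{t<1}\big(\mathbb E_{x\sim\tilde\rho_t}D(m_t(x),S_t)\big)^{1/2}.\tag{29}$$

To bound the last expectation, we use the truncation of [5]. Draw $x\sim\tilde\rho_t$, and then draw independent $X_i\sim p_{1|t}(\cdot\mid x)$. Put $W_i=e^{-f(X_i)}/h_t(x)$ and $\bar W=k^{-1}\sum_iW_i$, so that $\mathbb ED=-\mathbb E\log\bar W$.

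Each $W_i$ has conditional mean one given $x$, and $W_i\mathbf 1_{W_i\le\ell}$ has conditional variance at most $\ell$. With $\ell=e^{K+\varepsilon d/2}$, it follows that
$$\mathbb E|\bar W-1|\le\sqrt{\ell/k}+2\,\mathbb E[W_1;\,W_1>\ell].$$
The first term is at most $e^{-\varepsilon d/4}$.

For the second term, reweight the joint law of $(x,X_1)$ by $W_1$. The new marginals are $\tilde\rho_t$ and $\tilde\rho_1$, and $\log W_1$ has mean $K-\mathrm{KL}(\tilde\rho_t\|\rho_t)\le K$. Up to an additive constant,
$$\log W_1=-\lambda\|X_1\|^2+\lambda\|(I+2\lambda S_t)^{-1/2}m_t(x)\|^2.$$
Apply (14) to each squared norm. This gives $\mathbb E[W_1;\,W_1>\ell]\le4e^{-cd}$, uniformly in $t$. Hence $\mathbb E|\bar W-1|\le Ce^{-cd}$.

On the event $\bar W\ge1/2$, we have $-\log\bar W\le2|\bar W-1|$. Everywhere, Jensen's inequality and $h_t\le1$ give $-\log\bar W\le k^{-1}\sum_if(X_i)$, and the right side has $L^2$ norm at most $Cd$. By the Cauchy–Schwarz and Markov inequalities,
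$$\mathbb ED\le2\,\mathbb E|\bar W-1|+Cd\,\big(2\,\mathbb E|\bar W-1|\big)^{1/2}\le C'e^{-c'd}.$$
Substituting into (29) proves (ii). ∎
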